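\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Hn}{\mathcal{H}_n}
\newcommand{\E}{\mathcal{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\kk}{\mathfrak{k}}
\newcommand{\ft}{\mathfrak{t}}
\newcommand{\fq}{\mathfrak{q}}
\newcommand{\TT}{\widetilde{T}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\title{A Sharp Frequency Threshold for Group-Invariant Diffusion Maps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
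\noindent The $K$-invariant graph Laplacian produces infinitely many eigenfunctions from finitely many data points, with one block for each irreducible representation of the compact Lie group $K$.
In this article, we determine up to which frequency the leading eigenfunctions of these blocks approximate eigenfunctions of the Laplace-Beltrami operator.
For a Gaussian kernel of width $\sqrt{\eps}$, existing convergence theory stops at frequency $\eps^{-1/2}$.
Under nondegeneracy conditions, we prove that the true cutoff is $\eps^{-4/5}$, for every connected $K$ and in every dimension.
Below this frequency the eigenfunctions converge, above it they become orthogonal to their targets, and in between the overlap follows a Gaussian profile.
In particular, the method resolves wavelengths far shorter than the spacing of the data.
For free actions we also construct a corrected operator that reaches frequency $\eps^{-1}$, which at the smallest bandwidths is optimal up to logarithms.
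\end{abstract}

\section{Introduction}
Diffusion maps \cite{CL} study a sample $x_1,\dots,x_N$ from a $d$-dimensional manifold $\M\subseteq\mathbb{R}^{\mathcal D}$ through the graph with weights $\exp(-|x_i-x_j|^2/\eps)$.
When $\M$ is invariant under a compact Lie group $K$, one can add the whole orbit of every data point to this graph.
The resulting $K$-invariant graph Laplacian was introduced for $\operatorname{SO}(2)$ by Landa and Shkolnisky \cite{LS}, and for general $K$ by Hoyos and Kileel \cite{HK} and independently by Rosen, Cheng and Shkolnisky (see \cite{RHCKS}).
Its normalization $L_N$ converges pointwise to the Laplace-Beltrami operator $\Delta_\M$, with a variance governed by $q=d-\dim K$. Other invariant kernels are treated in \cite{Vigder}.
The operator $L_N$ splits into one matrix $S_{N,\ell}$ for each irreducible representation $\ell$ of $K$. So it has infinitely many eigenfunctions, and they oscillate arbitrarily fast along the orbits.
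How far out in $\ell$ can they be trusted?

The theory of ordinary graph Laplacians \cite{BIK,GGHS,CW} suggests that one must stop when the wavelength reaches the kernel width $\sqrt\eps$.
The closest results we know for a growing eigenvalue $\lambda$ are those of Wahl \cite[Corollary 2]{Wahl} and Divol \cite[Theorem 1.3]{Divol}, and the semiclassical calculus of Kumar \cite{Kumar}. All of them require $\eps\lambda=O(1)$.
Far beyond this range the relevant eigenvalues of the random walk are exponentially small, so additive error bounds give no information about them.

This paper shows that the invariant Laplacian remains accurate much further.
We take the block of highest weight $\ell=n\xi$, where $\xi$ is fixed and the frequency $n$ grows with $N$, and we study any fixed number of its lowest eigenpairs.
For $\operatorname{SO}(2)$, $\operatorname{SO}(3)$ and $\operatorname{SU}(2)$, every nontrivial block has this form.
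Our main result, Theorem \ref{thm:main}, identifies three thresholds.
The usual eigenvalue estimates lose their relative accuracy at $n\asymp\eps^{-1/2}$.
Their logarithmic versions stay accurate on the scale of the level spacing until $n\asymp\eps^{-2/3}$.
The eigenfunctions stay accurate until $n\asymp\eps^{-4/5}$, that is, until $\lambda\asymp\eps^{-8/5}$.
The bandwidth need only satisfy $N\eps^{q/2}\gg\log N$. Hence, up to logarithms, orbits with spacing $N^{-1/q}$ yield correct eigenfunctions of wavelength $N^{-8/(5q)}$.
Theorem \ref{thm:generic} shows that our nondegeneracy conditions are typical.
Theorem \ref{thm:corrected} shows that the failure at $\eps^{-4/5}$ is caused by the kernel, and gives an operator that reaches the limiting wavelength $N^{-2/q}$, again up to logarithms.

The proof moves each data point along its complexified orbit. This extracts the exponentially small factor from the block for every data set, before any probability is used (Section \ref{sec:forms}).
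The idea is a form of Cram\'er's exponential tilting, and Franks and Walter \cite{FW} use a related nonabelian tilting for tensor powers of a single vector.
What remains is a magnetic graph Laplacian with a potential well. We analyze it by the harmonic approximation of semiclassical analysis \cite{Simon}, using transport maps as in \cite{BIK,GGHS} and a compactness argument in the manner of \cite{BBM}.
The kernel displaces the well in phase space by about $(\eps n)^2$, while the eigenfunctions have width $n^{-1/2}$. These two lengths agree when $n=\eps^{-4/5}$.

\section{Setting}
Let $K\subseteq\operatorname{SO}(\mathcal D)$ be a compact connected Lie group of positive dimension, with Lie algebra $\kk$.
Let $\M\subseteq\mathbb{R}^{\mathcal D}$ be a smooth closed $K$-invariant submanifold of dimension $d$. We assume that almost every point of $\M$ has trivial stabilizer and that $q=d-\dim K\geq1$.
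The data points $x_i$ are independent and uniform on $\M$. We take $\Delta_\M\geq0$.
On complex vectors, $z\cdot z'$ is the bilinear dot product and $|z|^2=\bar z\cdot z$.

We regard the Laplacian of \cite{HK} as acting on functions on the union of the data orbits. Define
\[
\int f\,d\nu_N=\frac{\mathrm{Vol}(\M)}{N}\sum_{i=1}^N\int_Kf(\kappa x_i)\,d\kappa,
\qquad k(x,x')=(\pi\eps)^{-d/2}e^{-|x-x'|^2/\eps},
\]
and put $Wf(x)=\int k(x,x')f(x')\,d\nu_N(x')$, $D=W1$ and $L_N=I-D^{-1}W$.
Write $\langle f,g\rangle=\int\bar fg\,d\nu_N$. The operator $L_N$ is self-adjoint for $\langle f,g\rangle_D=\langle f,Dg\rangle$, and we measure norms and angles on the data in this inner product.

Fix a maximal torus $T$ and a triangular decomposition $\kk_{\mathbb C}=\mathfrak n_-\oplus\ft_{\mathbb C}\oplus\mathfrak n_+$, and let $m=\dim_{\mathbb C}\mathfrak n_-$.
Fix a nonzero regular dominant weight $\xi\in\ft^*$ of $K$, extended complex-linearly and by zero on $\mathfrak n_\pm$.
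Let $U_{n\xi}$ be the irreducible unitary representation of highest weight $n\xi$ on the space $E_{n\xi}$, written in an orthonormal basis that starts with a highest weight vector.
An eigenvector $(v_1,\dots,v_N)$ of the block $S_{N,n\xi}$ of \cite[Theorem 4.1]{HK} gives the eigenfunctions $\kappa x_i\mapsto[U_{n\xi}(\kappa)v_i]_a$ of $L_N$.
Those with $a=1$ generate the others under the action of $K$, so it suffices to study them.
By the Peter-Weyl theorem, they span the space $\Hn$ of smooth functions on the data orbits satisfying
\begin{equation}\label{eq:hw}
df_x(Zx)=in\,\xi(Z)f(x)\qquad\text{for all }Z\in\ft_{\mathbb C}\oplus\mathfrak n_-.
\end{equation}
Let $\mu_{n,1}\leq\mu_{n,2}\leq\cdots$ be the eigenvalues of $L_N$ on $\Hn$, which are those of $S_{N,n\xi}$.
Let $\Hn(\M)$ be the space of smooth functions on $\M$ satisfying \eqref{eq:hw}, and let $\lambda_{n,1}\leq\lambda_{n,2}\leq\cdots$ be the eigenvalues of $\Delta_\M$ on it.

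The eigenfunctions will concentrate at the minima of
\begin{equation}\label{eq:V}
V(x)=\sup_{A\in\kk}\big(2\xi(A)-|Ax|^2\big)\in(0,\infty],
\end{equation}
which is the amended potential of mechanics \cite{Smale}.
It is invariant under $\TT=\{\kappa\in K:\xi\circ\Ad_\kappa=\pm\xi\}$. The index $j_0=[\TT:T]$ is $1$ or $2$, and in the second case we fix $w\in\TT\setminus T$. We assume the following.
\begin{enumerate}
\item[(H)] The function $V$ attains its minimum $h_0$ on exactly one orbit $\TT x_0$. The point $x_0$ has trivial stabilizer in $K$, and the Hessian of $V$ at $x_0$ is positive definite transversally to $Tx_0$.
\end{enumerate}
For $\operatorname{SO}(2)$, this says that the longest orbit is unique, free and nondegenerate. Singular orbits elsewhere in $\M$ are allowed.
Let $A_0$ be the maximizer in \eqref{eq:V} at $x_0$. Then $h_0=\xi(A_0)=|A_0x_0|^2>0$, and so $A_0^2x_0\neq0$.

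Finally, $\eps$ and $n$ are deterministic functions of $N$ such that
\begin{equation}\label{eq:regime}
\frac{N\eps^{q/2}}{\log N}\to\infty,\qquad\frac{n}{\log N}\to\infty,\qquad s:=\eps n\to0.
\end{equation}
The letters $c,C$ denote positive constants independent of $N$. By \eqref{eq:regime} we have $n\leq1/\eps\leq N^C$ for large $N$. A quantity bounded by $N^Ce^{Csn-cn}$ tends to zero, and we call it \emph{negligible}.

\section{The high-frequency blocks and their quadratic forms}\label{sec:forms}
Let $\mathfrak s=i\ft\oplus\mathfrak n_-$. Since $\kk_{\mathbb C}=\kk\oplus\mathfrak s$, each $A\in\kk$ determines a unique $JA\in\kk$ with $iA+JA\in\mathfrak s$.
The map $J$ vanishes on $\ft$, commutes with $\Ad_T$, and satisfies $\xi\circ J=0$. It anticommutes with $\Ad_w$, which exchanges $\mathfrak n_+$ and $\mathfrak n_-$.
Treating $s$ for the moment as a small real parameter, define
\[
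b_s(A)=\exp\Big(-\frac s4(iA+JA)\Big),\qquad
F_s(x,A)=2\xi(A)-\frac8{s^2}\big(|b_s(A)x|^2-|x|^2\big).
\]
Every $Z\in\kk_{\mathbb C}$ is skew-symmetric, so $|e^{sZ}x|^2=|x|^2+2s^2|\im Zx|^2+O(s^3)$ for real $x$.
Hence $F_s$ extends smoothly to $s=0$, with $F_0(x,A)=2\xi(A)-|Ax|^2$. It is invariant under $(x,A)\mapsto(\kappa x,\pm\Ad_\kappa A)$ for $\kappa\in\TT$, where the sign is the one in the definition of $\TT$. For $A\in\ft$,
\begin{equation}\label{eq:Ft}
F_s(x,A)=2\xi(A)-\frac8{s^2}\,x\cdot\big(\cos(sA/2)-I\big)x=F_0(x,A)-\frac{s^2}{48}|A^2x|^2+O(s^4).
\end{equation}
Fix a local submanifold $\Sigma\subseteq\M$ through $x_0$ complementary to $Tx_0$. A convenient one is chosen in Section \ref{sec:model}.

\begin{lemma}\label{lem:well}
There is a smooth curve $(x_s,A_s)\in\Sigma\times\ft$ through $(x_0,A_0)$, even in $s$, such that $(x_s,A_s)$ is a critical point of $F_s$ on $\M\times\kk$. The vector $z=b_s(A_s)x_s$ satisfies
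\begin{equation}\label{eq:moment}
\bar z\cdot Zz=\frac{is}2\,\xi(Z)\qquad\text{for all }Z\in\kk_{\mathbb C},
\end{equation}
and the critical value is $h_s=h_0-\frac{s^2}{48}|A_0^2x_0|^2+O(s^4)$.
\end{lemma}
\begin{proof}
The Hessian of $F_0$ on $\Sigma\times\kk$ at $(x_0,A_0)$ is invertible, because its $\kk$-block is negative definite and the Schur complement is the Hessian of $V|_\Sigma$.
The implicit function theorem gives a locally unique smooth curve of critical points on $\Sigma\times\kk$. By $T$-invariance they are critical on $\M\times\kk$.

Let $s\neq0$ and $b=b_s(A_s)$. Varying $A$ amounts to replacing $b$ by $e^{tZ}b$ with $Z\in\mathfrak s$. Since $i\xi$ is a real character of $\mathfrak s$, this adds $t\,i\xi(Z)$ to $s\xi(A)/4$.
So criticality in $A$ says that the real parts of the two sides of \eqref{eq:moment} agree on $\mathfrak s$. Both real parts vanish on $\kk$, and both sides are complex-linear. Thus criticality in $A$ is equivalent to \eqref{eq:moment}.

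Criticality in the direction $Xx_s$, for $X\in\kk$, reads $\re(\bar z\cdot(\Ad_bX)z)=0$. By \eqref{eq:moment}, this means that
\[
R_s(A):=s^{-1}\im\big(\xi\circ\Ad_{b_s(A)}\big)\big|_\kk
\]
vanishes at $A_s$. The map $R_s(A)$ is smooth in $(s,A)$ and vanishes for $A\in\ft$. Moreover $R_0(A)=-\frac14\xi([A,\cdot\,])$ has kernel exactly $\ft$, as $\xi$ is regular.
Therefore $|R_s(A)|\geq(c-C|s|)\dist(A,\ft)$ for bounded $A$. This gives $A_s\in\ft$, also for $s=0$ by continuity.

Changing the sign of $s$ now conjugates $z$ and leaves $F_s(\cdot,A_s)$ unchanged. Since $z\cdot Z\bar z=-\bar z\cdot Zz$, the point $(x_s,A_s)$ is critical for $F_{-s}$ as well. By uniqueness the curve is even, and the expansion of $h_s$ follows from \eqref{eq:Ft}.
\end{proof}

By a \emph{field} we mean a map $\A_s\colon\M\to\kk$, smooth jointly in $s$ and $x$, with $\A_s(x_s)=A_s$ and $\A_s(tx)=\Ad_t\A_s(x)$ for $t\in T$. To a field we attach
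\begin{gather*}
z(x)=b_s(\A_s(x))x,\qquad P_s(x)=F_s(x,\A_s(x))-h_s,\qquad Y(x)=(J\A_0(x))x,\\
\omega_s(x,x')=\frac2s\im\big(\overline{z(x)}\cdot z(x')\big),\qquad\theta_s=\frac2s\im(\bar z\cdot dz).
\end{gather*}
These are smooth at $s=0$, where the one-form $\theta_s$ becomes $\theta_0=\A_0(x)x\cdot dx$.
The function $P_s$ and its differential vanish on $Tx_s$, and the vector field $Y$ vanishes on $Tx_0$. At the point $x_s$, every field satisfies
\begin{equation}\label{eq:theta}
\theta_s=\frac2s\sin(sA_s/2)x_s\cdot dx,\qquad\theta_s(Xx_s)=\xi(X)\quad\text{for }X\in\kk.
\end{equation}
Indeed, there $dz=b_s(A_s)\,dx+Zz$ with $Z$ taking values in $\mathfrak s$, and $\bar z\cdot Zz$ is real by \eqref{eq:moment}. This gives the first formula, and \eqref{eq:moment} applied to $\Ad_{b_s(A_s)}X$ gives the second.

We use two fields. One is the \emph{constant field} $\A_s\equiv A_s$. The other is an \emph{adapted field}, meaning that $\A_s(\kappa x)=\pm\Ad_\kappa\A_s(x)$ for all $\kappa\in\TT$ and
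\begin{equation}\label{eq:adapted}
P_s(x)\geq c\dist(x,\TT x_s)^2\qquad\text{for all }x\in\M.
\end{equation}
To construct one, take the maximizer in \eqref{eq:V} near $\TT x_0$. Near any other point, take a constant $A$ with $F_0(\cdot,A)>h_0$. Glue these choices by a partition of unity and average over $\TT$.
Since $F_0$ is concave in $A$, the resulting map $\A_0$ satisfies \eqref{eq:adapted} for $s=0$.
To get $\A_s$, add the $\TT$-equivariant map which on $\Sigma$ equals $A_s-\A_0(x_s)$ times a fixed cutoff around $x_0$. Then $P_s\to P_0$ in $C^2$, so \eqref{eq:adapted} holds for small $s$.
When $j_0=2$, an adapted field satisfies $z(wx)=w\overline{z(x)}$.

Return now to $s=\eps n$, and define the rescaled forms
\[
\E_N(f)=\frac4s\Big(\|f\|_D^2-e^{snh_s/4}\langle f,Wf\rangle\Big),\qquad
\E_\M(f)=\frac1n\int_\M\big(|df|^2-n^2h_0|f|^2\big).
\]
Given a field, put
\[
k_s(x,x')=(\pi\eps)^{-d/2}e^{-|z(x)-z(x')|^2/\eps},\qquad D_s(x)=\int k_s(x,\cdot)\,d\nu_N,\qquad
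\Pi=\frac4s\Big(1-e^{-snP_s/4}\frac{D_s}D\Big).
\]
The next lemma is the main tool of the paper. It involves no randomness.

\begin{lemma}\label{lem:tilt}
For every field and every $f\in\Hn$, the function $g=e^{-snP_s/8}f$ satisfies
\begin{equation}\label{eq:tilt}
\E_N(f)\geq\frac2s\iint k_s(x,x')\big|g(x)-e^{-in\omega_s(x,x')}g(x')\big|^2d\nu_N\,d\nu_N+\int\Pi\,|f|^2D\,d\nu_N.
\end{equation}
For the constant field equality holds, even if $f$ satisfies \eqref{eq:hw} only for $Z\in\ft_{\mathbb C}$.
\end{lemma}
\begin{proof}
Let $\mathcal F$ be the Bargmann-Fock space of entire functions on $\mathbb C^{\mathcal D}$ with reproducing kernel $\Phi_a(z)=e^{2z\cdot\bar a/\eps}$, so that $\langle\Phi_a,G\rangle_{\mathcal F}=G(a)$ \cite{Folland}. Set
\[
G=\int f(x)e^{-|x|^2/\eps}\,\Phi_x\,d\nu_N,\qquad
\widetilde G=\int f(x)e^{-|x|^2/\eps-sn\xi(\A_s(x))/4}\,\Phi_{z(x)}\,d\nu_N.
\]
Then $\|G\|_{\mathcal F}^2=(\pi\eps)^{d/2}\langle f,Wf\rangle$.
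The map $f\mapsto G$ commutes with $K$, because $\nu_N$ is invariant. So $G$ satisfies \eqref{eq:hw} on $\mathbb C^{\mathcal D}$. Being holomorphic, it obeys $G(e^Zz)=e^{in\xi(Z)}G(z)$ for $Z\in\ft_{\mathbb C}\oplus\mathfrak n_-$.
In particular $G(z(x))=e^{sn\xi(\A_s(x))/4}G(x)$, which gives $\langle\widetilde G,G\rangle_{\mathcal F}=\|G\|_{\mathcal F}^2$. By the Cauchy-Schwarz inequality, $\|G\|_{\mathcal F}\leq\|\widetilde G\|_{\mathcal F}$.
Expanding $\|\widetilde G\|_{\mathcal F}^2$ with the reproducing kernel, we obtain
\[
e^{snh_s/4}\langle f,Wf\rangle\leq\iint k_s(x,x')\,e^{-in\omega_s(x,x')}\,\overline{g(x)}g(x')\,d\nu_N\,d\nu_N,
\]
and completing the square gives \eqref{eq:tilt}.
For the constant field, $\widetilde G(z)=e^{-sn\xi(A_s)/4}G(e^{-isA_s/4}z)=G(z)$, and this uses only $Z\in\ft_{\mathbb C}$.
\end{proof}

The Laplace-Beltrami operator obeys a parallel identity.

\begin{lemma}\label{lem:cont}
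For every field and every $f\in\Hn(\M)$,
\begin{gather}
\im\big(\bar f\,df(\A_0x)\big)=n\xi(\A_0)|f|^2+\tfrac12Y(|f|^2),\label{eq:current}\\
\E_\M(f)=\int_\M\Big(\frac1n|df-in\theta_0f|^2+(nP_0-\dv Y)|f|^2\Big).\label{eq:cont}
\end{gather}
\end{lemma}
\begin{proof}
Apply \eqref{eq:hw} at $x$ with $Z=i\A_0(x)+J\A_0(x)$, multiply by $\bar f$ and take real parts. This is \eqref{eq:current}. For \eqref{eq:cont}, expand the square, insert \eqref{eq:current} and integrate $Y(|f|^2)$ by parts.
\end{proof}

\section{Profiles and the limiting oscillator}\label{sec:model}
Choose $\sigma\colon[-1,1]^q\to\M$ with $\sigma(0)=x_0$ such that $(\kappa,y)\mapsto\kappa\sigma(y)$ is a diffeomorphism onto a tube $\mathcal U$ around $Kx_0$. Let $\mathcal U'$ be the smaller tube over $[-\frac12,\frac12]^q$.

\begin{lemma}\label{lem:sample}
Almost surely, for large $N$ there is a map $y\mapsto y^*$ with $\sup|y^*-y|=o(\sqrt\eps)$ such that $x=\kappa\sigma(y)\mapsto x^*=\kappa\sigma(y^*)$ pushes the volume measure of $\mathcal U$ to $(1+o(1))\nu_N|_{\mathcal U}$, with a uniform error. For every field, uniformly on $\mathcal U'$,
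\begin{equation}\label{eq:degree}
D=1+o(1),\qquad\frac4s\Big(1-\frac{D_s}D\Big)=-\dv Y+o(1).
\end{equation}
On all the data orbits, $D_s/D\leq e^{Cs\log N}$.
\end{lemma}
\begin{proof}
Let $r_N\to0$ so slowly that $r_N^{q+2}N\eps^{q/2}/\log N\to\infty$, and cut $[-1,1]^q$ into cubes of side comparable to $r_N\sqrt\eps$.
By Chernoff's inequality and the Borel-Cantelli lemma, eventually the number of data orbits over each cube is within a factor $1\pm r_N$ of its mean.
Divide each cube into pieces whose tubes have equal volume, one piece for each of its orbits, and send each piece to its orbit. This defines $y^*$.

Next, $z(x)=x-\frac s4(i\A_0(x)x+Y(x))+O(s^2)$ in $C^1(\M)$, so
\begin{equation}\label{eq:chord}
|z(x)-z(x')|^2=|x-x'|^2-\frac s2(x-x')\cdot(Y(x)-Y(x'))+O(s^2|x-x'|^2).
\end{equation}
Thus $k$ and $|k_s-k|/s$ are at most $C\eps^{-d/2}e^{-|x-x'|^2/(2\eps)}$, and for $x\in\mathcal U'$ the points $x'\notin\mathcal U$ contribute $o(1)$ to their integrals.
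On $\mathcal U$, pass to the volume measure by the map above and substitute $x'=\exp_x(\sqrt\eps\,\delta)$. Uniformly in $x$, we get $D\to1$ and
\[
\frac{D_s-D}s\to\frac12\int_{T_x\M}\pi^{-d/2}e^{-|\delta|^2}\,\delta\cdot\nabla_\delta Y\,d\delta=\frac14\dv Y.
\]
Finally, let $I(x)$ be the $\nu_N$-average of $e^{-|x-\cdot|^2/\eps}$. By \eqref{eq:chord} and Jensen's inequality, $D_s/D\leq I^{-Cs}$. If $x$ lies on a data orbit, that orbit alone gives $I(x)\geq cN^{-1}\eps^{\dim K/2}\geq N^{-C}$.
\end{proof}

We now introduce coordinates on $K$ near $T$. Let $\mathbf e$ be the first basis vector of $E_\xi$, and choose the next $m$ basis vectors to span $\mathfrak n_-\mathbf e$.
Denote the first $m+1$ entries of the first row of $U_\xi(\kappa)$ by $\phi,\phi_1,\dots,\phi_m$. They satisfy \eqref{eq:hw} on $K$ with $n=1$. The other entries of this row vanish to second order on $T$, and $|\phi(\kappa)|\leq e^{-c\dist(\kappa,T)^2}$ because $\xi$ is regular.
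The quotients $\zeta_a=\phi_a/\phi$ are local coordinates $\zeta\in\mathbb C^m$ on $T\backslash K$. The vector fields in \eqref{eq:hw} annihilate them, so any solution of \eqref{eq:hw} on $K$ is locally $\phi^n$ times a holomorphic function of $\zeta$.
Choose a local section $\zeta\mapsto\kappa_\zeta$ with $\kappa_0=\mathrm{Id}$ and $\phi(\kappa_\zeta)>0$. Then $\xi$ vanishes on its tangent space at $0$, and since the row is a unit vector,
\begin{equation}\label{eq:phi}
\phi(\kappa_\zeta)=\exp\big(-|\zeta|^2/2+O(|\zeta|^3)\big).
\end{equation}
If $K$ is a torus, the variable $\zeta$ is absent.

Take $\Sigma=\{\kappa_\zeta\sigma(y)\}$. Write $x_s=\kappa_{\zeta_s}\sigma(y_s)$ and $\sigma_s(y)=\kappa_{\zeta_s}\sigma(y_s+y)$. The \emph{$s$-chart} is
\[
(t,p)\mapsto t\kappa_\zeta\sigma_s(y),\qquad t\in T,\quad p=(\zeta,y)\in\mathbb C^m\times\mathbb R^q\text{ small}.
\]
In this chart the coefficients of $\theta_s$ depend only on $p$. By \eqref{eq:theta}, at $p=0$ we have $\theta_s=\xi(t^{-1}dt)+\eta_s\cdot dy$, where $\eta_s\in\mathbb R^q$ is even in $s$ and independent of the field. We define the \emph{displacement vector} $\mathbf d\in\mathbb C^m\times\mathbb R^q\times\mathbb R^q$ by
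\begin{equation}\label{eq:d}
(\zeta_s,\ y_s,\ \eta_s-\eta_0)=s^2\,\mathbf d+O(s^4).
\end{equation}

The \emph{$s$-profile} of a function $f_N$ in $\Hn$ or $\Hn(\M)$ is the function $u_N$ given by
\[
u_N(\sqrt n\,p)=c_n^{-1}e^{-in\eta_s\cdot y}f_N(\kappa_\zeta\sigma_s(y)),\qquad c_n=c_0\,n^{(2m+q)/4},
\]
where $c_0$ is chosen to make this rescaling asymptotically isometric.
For $f_N\in\Hn$ this defines $u_N$ over the data orbits, and we extend it by composing with $x\mapsto x^*$, which moves the argument of $u_N$ by $o(\sqrt s)$.
Replacing $\sigma_s,\eta_s$ by $\sigma_0,\eta_0$ defines the \emph{$0$-profile}.
We say that $f_N$ \emph{$s$-converges} to $u$ if $u_N\to u$ in $L^2_{\mathrm{loc}}$ and $f_N$ is \emph{tight}: the upper limit of its norm outside the $R/\sqrt n$-neighborhood of $\TT x_s$ tends to zero as $R\to\infty$. We define $0$-convergence in the same way.
By Lemma \ref{lem:sample}, each notion respects linear combinations and inner products. The same lemma shows that a bound
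\begin{equation}\label{eq:gauss}
|f_N(x)|\leq Cc_n\exp\big(-cn\dist(x,\TT x_s)^2\big)
\end{equation}
implies tightness on the data as well as on $\M$, the contribution from outside $\mathcal U'$ being negligible. This holds with $x_0$ in place of $x_s$ too.
The Cauchy-Riemann equations pass to $L^2_{\mathrm{loc}}$ limits, so by \eqref{eq:phi} every limit lies in
\[
\B=\big\{u\in L^2(\mathbb C^m\times\mathbb R^q):e^{|\zeta|^2/2}u\text{ is holomorphic in }\zeta\big\}.
\]

When $j_0=2$ there are two wells, $Tx_s$ and $Twx_s$. They are exchanged by the antiunitary map $\mathcal Cf(x)=\overline{f(wx)}$, which preserves \eqref{eq:hw}, $\E_N$ and $\E_\M$.
In this case a profile has a second component, the complex conjugate of the profile of $\mathcal Cf_N$, and limits lie in $\B\oplus\overline\B$. Every object that we define on $\B$ is carried over to the second summand by conjugation.

A \emph{test profile} is a finite sum of functions $u=\mathsf p(\zeta)e^{-|\zeta|^2/2}\beta(y)$, with $\mathsf p$ a holomorphic polynomial and $\beta\in C_c^\infty(\mathbb R^q)$. Its lift is defined by linearity and
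\[
\mathcal L_su(\kappa\sigma_s(y))=c_n\,\phi(\kappa)^n\,\mathsf p(\sqrt n\,\zeta(\kappa))\,e^{in\eta_s\cdot y}\beta(\sqrt n\,y),
\]
and it is zero outside $\mathcal U$. A second component $u$ is lifted to $\mathcal C^{-1}\mathcal L_s\bar u$.
For large $n$, the dependence on $\kappa$ is a homogeneous polynomial of degree $n$ in $\phi,\phi_1,\dots,\phi_m$, so $\mathcal L_su$ satisfies \eqref{eq:hw}.
It obeys \eqref{eq:gauss} and $s$-converges to $u$. Its profile on $\M$ converges locally in $C^1$ and is bounded, together with its gradient, by $Ce^{-c|p|^2}$.

Given a field, let $a_p\in T_{x_0}^*\M$ be the part of $\theta_0$ that is linear in $p$, and let $Q(p)$ be the quadratic part of $P_0$, both in the $0$-chart. Define
\[
\fq(u)=\int\Big(|du-ia_pu|^2+\big(Q(p)-\dv Y(x_0)\big)|u|^2\Big)dp,
\]
where covectors are measured in the metric at $x_0$.
By \eqref{eq:cont} and dominated convergence, every test profile satisfies
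\begin{equation}\label{eq:indep}
\E_\M(\mathcal L_0u)\to\fq(u).
\end{equation}
The left side involves no field. Hence \emph{the value of $\fq$ on test profiles is the same for all fields}. For other $u\in\B$ we define $\fq$ by an adapted field.
For $\mathbf v=(\zeta',y',\eta')$, the phase-space translation
\[
\mathcal T_{\mathbf v}u(\zeta,y)=e^{i\im(\zeta\cdot\overline{\zeta'})+i\eta'\cdot y}\,u(\zeta-\zeta',y-y')
\]
is a unitary operator on $\B$.

\begin{lemma}\label{lem:model}
The form $\fq$ on $\B$ is closed, is bounded below and has discrete spectrum, and the test profiles form a core. Its lowest eigenvalue is simple, and the normalized ground state $u_1$ satisfies $|\langle u_1,\mathcal T_{\mathbf v}u_1\rangle|=e^{-\Gamma(\mathbf v)}$ for a positive definite quadratic form $\Gamma$.
\end{lemma}
\begin{proof}
By \eqref{eq:adapted}, $Q$ is positive definite. So $\fq(u)+C\|u\|^2$ is comparable to $\|\nabla u\|^2+\||p|u\|^2$, which gives the first three claims.
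The monomials in $\zeta$ times $e^{-|\zeta|^2/2}$ are orthogonal eigenfunctions of the isotropic oscillator in $\zeta$. Truncating the expansion in them, and then approximating the coefficients by functions in $C_c^\infty(\mathbb R^q)$, shows that the test profiles form a core.

Up to a constant, $\fq$ is a homogeneous quadratic expression in the position and momentum operators of $\mathbb R^{2m+q}$.
Their span is also spanned by two families that commute with each other. The first consists of the generators of the $\mathcal T_{\mathbf v}$. The second consists of the annihilation operators $\partial_{\bar\zeta_a}+\zeta_a/2$ and their adjoints.
The space $\B$ is the joint kernel of these annihilation operators, and the first family acts irreducibly on it. On $\B$, the mixed terms of $\fq$ therefore vanish and the terms quadratic in the second family give constants.
So $\fq$ is a constant plus the Weyl quantization of a real quadratic form on $\mathbb R^{2(m+q)}$. This form is positive definite, since $\fq(\mathcal T_{\mathbf v}u)\geq c|\mathbf v|^2-C$ for a fixed nonzero test profile $u$.
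By Williamson's theorem \cite{Williamson}, a linear symplectic change of variables turns it into a sum of harmonic oscillators. This change is implemented by a unitary operator that permutes the phase-space translations, up to phases \cite{Folland}. For a sum of oscillators the ground state is simple and Gaussian, and the formula follows.
\end{proof}

Let $e_1\leq e_2\leq\cdots$ be the eigenvalues of $\fq$ on $\B$, each repeated $j_0$ times, so that $e_1=e_{j_0}<e_{j_0+1}$. Put $\gamma=\Gamma(\mathbf d)\geq0$. These numbers do not depend on the data.

\section{Convergence of the high-frequency eigenfunctions}
The heat semigroup $e^{-\eps\Delta_\M/4}$ suggests estimating $\lambda_{n,j}$ by $\widehat\lambda_{n,j}=-\frac4\eps\log(1-\mu_{n,j})$.
Let $\widehat{\mathcal V}_j\subseteq\Hn$ be the span of the first $j$ eigenfunctions of $L_N$ in $\Hn$. Let $\mathcal V_j\subseteq\Hn$ be the span of the first $j$ eigenfunctions of $\Delta_\M$ in $\Hn(\M)$, restricted to the data orbits.

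\begin{theorem}\label{thm:main}
Assume \textup{(H)} and \eqref{eq:regime}. Then the following statements hold almost surely.
\begin{enumerate}[(i)]
\item For every fixed $j$, we have $\lambda_{n,j}=h_0n^2+e_jn+o(n)$ and $\widehat\lambda_{n,j}=h_sn^2+e_jn+o(n)$. In particular,
\[
\widehat\lambda_{n,j}-\lambda_{n,j}=-\Big(\frac{|A_0^2x_0|^2}{48}+o(1)\Big)\eps^2n^4+o(n).
\]
\item Fix $j$ with $e_j<e_{j+1}$, and suppose that $\eps^2n^{5/2}\to\tau\in[0,\infty]$. Then $\dim\mathcal V_j=j$ for large $N$, and the cosines of all the principal angles between $\mathcal V_j$ and $\widehat{\mathcal V}_j$ converge to
\[
\begin{cases}
1&\text{if }\tau=0,\\
e^{-\gamma\tau^2}&\text{if }0<\tau<\infty\text{ and }j=j_0,\\
0&\text{if }\tau=\infty\text{ and }\gamma>0.
\end{cases}
\]
\end{enumerate}
Moreover, $\gamma>0$ unless there is $A'\in\ft$ for which both $24A'x_0-A_0^3x_0$ and $96A_0A'x_0-A_0^4x_0$ are normal to $\M$ at $x_0$.
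\end{theorem}

Part (ii) is the threshold $\eps^{-4/5}$, and part (i) contains the other two. Indeed, it shows that $\widehat\lambda_{n,j}-\lambda_{n,j}=o(n)$ exactly when $\eps^2n^3\to0$. Since $\mu_{n,j}=1-e^{-\eps\widehat\lambda_{n,j}/4}$, it also shows that $\frac4\eps\mu_{n,j}/\lambda_{n,j}\to1$ exactly when $\eps n^2\to0$.

\begin{proof}
We first show that both eigenvalue problems converge to the oscillator $\fq$, each in its own chart. We then compare the two charts, deduce the angles, and examine $\gamma$.\\

\noindent\underline{Step 1:} Consider either $\E_N$ on $\Hn$ with $s$-convergence, or $\E_\M$ on $\Hn(\M)$ with $0$-convergence.
By Lemma \ref{lem:forms}(b) below and the min-max principle, the upper limit of the $j$-th eigenvalue is at most $e_j$.
By Lemma \ref{lem:forms}(a), any subsequence has a further subsequence along which the first $j$ eigenvalues converge to numbers $e_a'\leq e_a$, and orthonormal eigenfunctions converge to orthonormal limits $u_a$ with
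\[
\fq\Big(\sum_{a\leq j}t_au_a\Big)\leq\sum_{a\leq j}e'_a|t_a|^2\qquad\text{for all }t_1,\dots,t_j\in\mathbb C.
\]
The min-max principle gives $e_a'=e_a$. By induction on $a$, each $u_a$ is then an eigenfunction of $\fq$ with eigenvalue $e_a$. In particular,
\[
\frac4s\Big(1-e^{snh_s/4}(1-\mu_{n,j})\Big)\to e_j,\qquad\frac{\lambda_{n,j}-h_0n^2}n\to e_j.
\]
Together with Lemma \ref{lem:well}, this proves (i).\\

\noindent\underline{Step 2:} Let $\alpha_N=e^{-in\eta_s\cdot y_s}$. We claim that for test profiles $u,u'\in\B$,
\begin{equation}\label{eq:overlap}
\langle\mathcal L_0u,\mathcal L_su'\rangle_D=
\begin{cases}
\alpha_N\langle u,\mathcal T_{\tau\mathbf d}u'\rangle+o(1)&\text{if }\tau<\infty,\\
o(1)&\text{if }\tau=\infty\text{ and }\mathbf d\neq0.
\end{cases}
\end{equation}
The lifts are asymptotically isometric, so it suffices to treat a countable dense set of pairs $u,u'$. By \eqref{eq:degree} we may drop the weight $D$.
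The inner product is then an average of $N$ independent orbit integrals. Each is bounded by $Cc_n^2n^{-m}\leq Cn^{q/2}$ and has bounded expected modulus.
Since $N/(n^{q/2}\log N)\to\infty$, Bernstein's inequality and the Borel-Cantelli lemma allow us to replace this average by its mean, which is the inner product in $L^2(\M)$.

To evaluate the mean, we compute the $0$-profile of $\mathcal L_su'$. We have $\kappa_\zeta\sigma(y)=\kappa'\sigma_s(y-y_s)$ with $\kappa'=\kappa_\zeta\kappa_{\zeta_s}^{-1}$. Here $\zeta(\kappa')=\zeta-\zeta_s+O(|\zeta|^2+|\zeta_s|^2)$, and unitarity of $U_\xi$ gives
\[
\phi(\kappa')=\phi(\kappa_\zeta)\phi(\kappa_{\zeta_s})\big(1+\zeta\cdot\overline{\zeta_s}\big)+O(|\zeta|^2|\zeta_s|^2).
\]
If $\tau<\infty$, then $\sqrt n\,(\zeta_s,y_s,\eta_s-\eta_0)\to\tau\mathbf d$ by \eqref{eq:d}, because $\sqrt n\,s^2=\eps^2n^{5/2}$. By these formulas and \eqref{eq:phi}, the function $\alpha_N^{-1}\mathcal L_su'$ then $0$-converges to $\mathcal T_{\tau\mathbf d}u'$. This is the first case of \eqref{eq:overlap}.

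In the second case, pass to a subsequence along which $\sqrt n\,(\zeta_s,y_s)$ either tends to infinity or converges. If it tends to infinity, the Gaussian bounds \eqref{eq:gauss} give the claim.
If it converges, only the last component of $\mathbf d$ is nonzero, and so $\sqrt n\,|\eta_s-\eta_0|\to\infty$. The $0$-profile of $\alpha_N^{-1}\mathcal L_su'$ is then a convergent sequence, with a Gaussian bound, multiplied by $e^{i\sqrt n(\eta_s-\eta_0)\cdot y}$. The Riemann-Lebesgue lemma gives the claim.

When $j_0=2$, the conjugate of \eqref{eq:overlap} holds at the second well, and inner products between different wells are negligible.\\

\noindent\underline{Step 3:} Pass to a subsequence as in Step 1. By Lemma \ref{lem:restrict} below, the restrictions of the first $j$ eigenfunctions of $\Delta_\M$ $0$-converge on the data. The first $j$ eigenfunctions of $L_N$ $s$-converge.
In both cases the limits form an orthonormal basis of the spectral subspace $\mathcal S$ of $\fq$ for $e_1,\dots,e_j$. In particular $\dim\mathcal V_j=j$ eventually.
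Approximating the limits by test profiles extends \eqref{eq:overlap} to these eigenfunctions.

If $\tau=\infty$ and $\gamma>0$, then $\mathbf d\neq0$ and all the cosines tend to zero.
If $\tau<\infty$, they tend to the singular values of the compression of $\mathcal T_{\tau\mathbf d}$ to $\mathcal S$. The phases $\alpha_N$ and $\overline{\alpha_N}$ do not affect these, because $\mathcal S$ is the direct sum of its parts at the $j_0$ wells.
The singular values equal $1$ when $\tau=0$. By Lemma \ref{lem:model}, they equal $e^{-\gamma\tau^2}$ when $j=j_0$. The limits do not depend on the subsequence, so (ii) follows.\\

\noindent\underline{Step 4:} Suppose that $\gamma=0$, that is, $\mathbf d=0$. Then $x_s=x_0+O(s^4)$ and $\eta_s=\eta_0+O(s^4)$.
By \eqref{eq:theta}, and by the criticality of \eqref{eq:Ft} in $x$, the two vectors
\[
\frac2s\sin(sA_s/2)x_0-A_0x_0\qquad\text{and}\qquad\frac8{s^2}\big(\cos(sA_s/2)-I\big)x_0
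\]
have tangential parts of size $O(s^4)$. Write $A_s=A_0+s^2A'+O(s^4)$. The coefficients of $s^2$ in these vectors are $A'x_0-\frac1{24}A_0^3x_0$ and $-2A_0A'x_0+\frac1{48}A_0^4x_0$, so both are normal to $\M$.
\end{proof}

It remains to prove the two lemmas used above.

\begin{lemma}\label{lem:forms}
On the event of Lemma \ref{lem:sample}, the following statements hold.
\begin{enumerate}[(a)]
\item If $f_N\in\Hn$ has bounded norm and $\E_N(f_N)\leq C$, then a subsequence $s$-converges to some $u$, and along it $\fq(u)\leq\liminf\E_N(f_N)$.
\item For every test profile $u$, we have $\E_N(\mathcal L_su)\to\fq(u)$.
\end{enumerate}
The same statements hold for $\E_\M$ on $\Hn(\M)$, with $0$-convergence and $\mathcal L_0$.
\end{lemma}
\begin{proof}
For $\E_\M$, part (b) is \eqref{eq:indep}. For (a), Equation \eqref{eq:cont} with an adapted field gives tightness and local $H^1$ bounds on the profiles. We conclude by Rellich's theorem and weak lower semicontinuity.

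For $\E_N$, we begin by writing the right side of \eqref{eq:tilt} near $Tx_s$ in rescaled coordinates, for an arbitrary field.
By \eqref{eq:degree}, the value of $\Pi$ at the point $(t,p/\sqrt n)$ of the $s$-chart tends to $Q(p)-\dv Y(x_0)$, locally uniformly in $p$.
The double integral has a nonnegative integrand. Up to a factor $1+o(1)$, we may therefore evaluate the integrand at $(x^*,x'^*)$ and integrate against the volume measure. By $T$-invariance we may take
\[
x=\Big(1,\frac p{\sqrt n}\Big),\qquad x'=\Big(e^{\sqrt\eps X},\frac{p+\sqrt s\,\delta'}{\sqrt n}\Big),\qquad\delta=(X,\delta')\in T_{x_0}\M.
\]
The coordinate increment from $x^*$ to $x'^*$ is $\sqrt\eps\,(\delta+o(1))$. The number $\omega_s(x^*,x'^*)$ equals $\theta_s$ at $x^*$ applied to this increment, up to an error $O(\eps(1+|\delta|)^2)$.
The constant part of $\theta_s$ cancels exactly against the weight of $g$ under $T$ and the factor $e^{in\eta_s\cdot y}$ in the definition of the profile. So if $v_N$ is the $s$-profile of $g$, this part of the double integral becomes
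\begin{equation}\label{eq:kinetic}
2\iint\varrho_N(p,\delta)\,|G_N(p,\delta)|^2\,d\delta\,dp,\qquad
G_N=\frac{e^{-i\psi_N}v_N(p+\sqrt s\,\delta')-v_N(p)}{\sqrt s}.
\end{equation}
Here $\varrho_N\to\pi^{-d/2}e^{-|\delta|^2}$ and $\psi_N/\sqrt s\to a_p(\delta)$, locally uniformly. For nearby points $x,x'$ anywhere in the chart,
\begin{equation}\label{eq:dom}
0\leq\varrho_N\leq Ce^{-c|\delta|^2},\qquad|\psi_N|\leq C\sqrt s\,(1+|p|)(1+|\delta|)^2.
\end{equation}
We also note that $2\int\pi^{-d/2}e^{-|\delta|^2}|\vartheta(\delta)|^2d\delta=|\vartheta|^2$ for any complex covector $\vartheta$.

To prove (a), use an adapted field. Then on all the data orbits
\begin{equation}\label{eq:confine}
\Pi(x)\geq c\min\big(n\dist(x,\TT x_s)^2,\ 1/s\big)-C.
\end{equation}
On $\mathcal U'$ this follows from \eqref{eq:adapted} and \eqref{eq:degree}. Outside $\mathcal U'$ it follows from $P_s\geq c$, $D_s/D\leq e^{Cs\log N}$ and $n/\log N\to\infty$.
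By \eqref{eq:tilt} and \eqref{eq:confine}, the sequence $f_N$ is tight and $G_N$ is bounded in $L^2_{\mathrm{loc}}$. By \eqref{eq:dom}, the quotients $(v_N(p+\sqrt s\,\delta')-v_N(p))/\sqrt s$ are also bounded in $L^2_{\mathrm{loc}}(dp\,d\delta')$.
It follows that the mollification of $v_N$ at scale $\sqrt s$ is bounded in $H^1_{\mathrm{loc}}$ and differs from $v_N$ by $O(\sqrt s)$ in $L^2_{\mathrm{loc}}$.
By Rellich's theorem, a subsequence of $v_N$ converges in $L^2_{\mathrm{loc}}$ to some $u$. The profiles of $f_N$ have the same limit, since $snP_s\to0$ for bounded $p$.

Now $G_N\to(du-ia_pu)(\delta)$ as distributions, and hence weakly in $L^2_{\mathrm{loc}}$. Restrict \eqref{eq:kinetic} to bounded sets, use weak lower semicontinuity, and let the sets grow. This shows that its lower limit is at least $\int|du-ia_pu|^2dp$.
By \eqref{eq:confine}, $\Pi\geq0$ outside the $R/\sqrt n$-neighborhood of $\TT x_s$ once $R$ and $N$ are large. So the lower limit of the potential term is at least $\int(Q-\dv Y(x_0))|u|^2dp$.
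If $j_0=2$, the identity $z(wx)=w\overline{z(x)}$ shows that the integrands for $f_N$ at the second well equal those for $\mathcal Cf_N$ at the first, and we add the two contributions. This proves (a).

To prove (b), use the constant field. Multiply the lift at each well by a smooth $T$-invariant cutoff supported well inside the corresponding chart.
The form $\E_N$ is bounded by $N^Ce^{Csn}$ in the supremum norm, so by \eqref{eq:gauss} this changes its value negligibly. The interaction between the two wells is negligible too, because $k\leq N^Ce^{-c/\eps}$ between them.
We may thus assume that $f$ is supported in the first chart. It still satisfies \eqref{eq:hw} for $Z\in\ft_{\mathbb C}$, so \eqref{eq:tilt} is an equality. Pairs $x,x'$ whose distance is bounded below contribute negligibly.

Since $|P_s|\leq C|p|^2/n$ and $|dP_s|\leq C|p|/\sqrt n$, the profile of $g$ on $\M$ is bounded together with its gradient by $Ce^{-c|p|^2}$, and it tends to $u$ locally in $C^1$.
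The function $v_N$ is obtained from this profile by moving the argument by $o(\sqrt s)$. Therefore $G_N\to(du-ia_pu)(\delta)$ pointwise, and
\[
|G_N|\leq C(1+|\delta|)^2e^{-c|p|^2+Cs|\delta|^2},\qquad|\Pi|\leq C(1+|p|^2)e^{Cs|p|^2}.
\]
By dominated convergence, $\E_N(f)$ tends to $\fq(u)$ computed with the constant field. By \eqref{eq:indep}, this is $\fq(u)$.
\end{proof}

\begin{lemma}\label{lem:restrict}
Let $f_N\in\Hn(\M)$ be eigenfunctions of $\Delta_\M$ with eigenvalues $\lambda=h_0n^2+O(n)$ which $0$-converge to $u$. On the event of Lemma \ref{lem:sample}, their restrictions to the data also $0$-converge to $u$.
\end{lemma}
\begin{proof}
For the constant field, \eqref{eq:hw} turns the eigenvalue equation into
\[
n^{-1}(d-in\theta_0)^*(d-in\theta_0)f_N+nP_0f_N=n^{-1}(\lambda-h_0n^2)f_N.
\]
So the profiles solve uniformly elliptic equations whose coefficients are bounded in $C^\infty$ on compact sets. By interior estimates they converge locally uniformly, and hence the sampled profiles converge to $u$ as well.

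For tightness we prove \eqref{eq:gauss} with center $x_0$, now using an adapted field. Where $f_N\neq0$, write it locally as $\rho e^{iS}$ with $\rho=|f_N|$. Then $\Delta_\M\rho+|dS|^2\rho=\lambda\rho$. By \eqref{eq:current},
\[
|dS|^2\geq2n\,dS(\A_0x)-n^2|\A_0x|^2=n^2(h_0+P_0)+2n\,Y(\rho)/\rho.
\]
Thus $\mathcal P\rho\leq0$ where $\rho>0$, for the operator $\mathcal P=\Delta_\M+2nY+n^2P_0-Cn$.
Since $Y$ and $dP_0$ vanish on $\TT x_0$, Inequality \eqref{eq:adapted} gives $|dP_0|^2+|Y(P_0)|\leq CP_0$. For small $c$, we therefore have
\[
\mathcal P e^{-cnP_0}\geq\big(n^2P_0/2-C'n\big)e^{-cnP_0},
\]
which is positive where $nP_0>2C'$. By the maximum principle, $\rho\,e^{cnP_0}$ attains its maximum in $\{nP_0\leq2C'\}$. There it is at most $Cc_n$, by the locally uniform convergence of the profiles.
\end{proof}

\section{Sharpness of the threshold and a corrected operator}
The condition $\gamma>0$ can be checked by hand. Let $\operatorname{SO}(2)$ act on $\mathbb C^2$ with weights $1$ and $2$, take $\xi=1$, and consider the torus
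\[
\M=\big\{(r_1e^{it},r_2e^{2it}):t\in\mathbb R,\ (r_1-2)^2+(2r_2-2)^2=1\big\}.
\]
Here $V=1/(r_1^2+4r_2^2)$, so (H) holds. At a minimizer with $t=0$, the vector $A_0A'x_0$ is a multiple of $(r_1,4r_2)$, which is normal to the profile curve. The vector $A_0^4x_0$ is a nonzero multiple of $(r_1,16r_2)$, which is not. Hence $\gamma>0$.

Surfaces of revolution in $\mathbb R^3$ hide the phenomenon. For them $A_0^3$ is a multiple of $A_0$, so we can solve $\frac2s\sin(sA_s/2)=A_0$ in $\ft$, and $\cos(sA_s/2)-I$ is a multiple of $A_0^2$. Then $x_s=x_0$ and $\eta_s=\eta_0$, so $\mathcal L_s=\mathcal L_0$ and the angles tend to zero throughout \eqref{eq:regime}.

The next theorem shows that the first behavior is the typical one. Note that (H) depends only on the Riemannian metric. By a theorem of Moore and Schlafly \cite{MS}, every invariant metric on a closed $K$-manifold is induced by an equivariant embedding into an orthogonal representation. Applied to $K\times S^q$, the result thus shows that the exponent $4/5$ is attained for every $K$, $\xi$ and $q$.

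\begin{theorem}\label{thm:generic}
On a closed manifold with a free $K$-action, \textup{(H)} holds for a $C^\infty$-open and dense set of invariant metrics.
If $\M\subseteq\mathbb R^{\mathcal D}$ satisfies \textup{(H)}, there are arbitrarily $C^\infty$-small equivariant maps $\M\to E_\xi\oplus E_{2\xi}$ whose graphs satisfy both \textup{(H)} and $\gamma>0$. These two properties persist under small equivariant perturbations of the embedding.
\end{theorem}
\begin{proof}
After a small perturbation, the inequality $V\geq F_0(\cdot,\A_0)$, with the old adapted field, keeps the minimizers near $\TT x_0$. There the nondegenerate minimum is stable, and $\mathbf d$ varies continuously. This proves the openness statements.

For density, center the tube $\mathcal U$ at any minimizer of $V$. We have $V(\kappa\sigma(y))=I_y(\xi\circ\Ad_\kappa)$, where $I_y$ is the quadratic form on $\kk^*$ dual to $X\mapsto|X\sigma(y)|^2$.
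Fix an invariant inner product on $\kk^*$, and a bump function $0\leq\beta\leq1$ which equals $1$ only at $y=0$, where its maximum is nondegenerate.
For small $t>0$, add $t\big(|\eta|^2-\beta(y)\langle\eta,\xi\rangle^2/|\xi|^2\big)$ to $I_y(\eta)$, and add $t|\eta|^2$ outside the tube. Keep the horizontal distribution and its metric unchanged.
This adds to $V$ a nonnegative function that vanishes exactly on $\TT x_0$, nondegenerately. So (H) holds.

Now assume (H). For $l=1,2$, choose a smooth equivariant map $\chi_l\colon\M\to E_{l\xi}$ such that $\chi_l(x_0)$ is a unit highest weight vector.
For small $t>0$ and invariant real functions $\beta_1,\beta_2$, consider the graph of $(te^{i\beta_1}\chi_1,te^{i\beta_2}\chi_2)$, parametrized by $\M$. We regard $E_{l\xi}$ as a real Euclidean space.
Multiplication by a phase is orthogonal and commutes with $K$, so $F_s$ and $(x_s,A_s)$ do not depend on the $\beta_l$. By \eqref{eq:theta}, these functions add $t^2\sum_lB_l(s)\,d\beta_l$ to $\theta_s$ at $x_s$, where
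\[
B_l(s)=\frac2s\sin(sA_s/2)\chi_l(x_s)\cdot i\chi_l(x_s).
\]
If $\mathbf d\neq0$ for $\beta_1=\beta_2=0$, we are done. Otherwise $x_s$ is constant up to $O(s^4)$. The coefficient of $s^2$ in $B_l$ is then $l\,\xi(A')+l^3h_0^3/24+o(1)$ as $t\to0$, where $A'$ is the coefficient of $s^2$ in $A_s$ for the original embedding.
Since $h_0>0$, for small $t$ this cannot vanish for both $l=1$ and $l=2$. Choosing the corresponding $\beta_l$ with $d\beta_l\neq0$ near $x_0$, and the other one zero, makes $\mathbf d\neq0$.
\end{proof}

Lemma \ref{lem:tilt} also suggests how to remove the displacement. Suppose that the action is free, and let $\A(x)$ be the maximizer in \eqref{eq:V}.
Both $\A(x)$ and $V(x)$ are computed from the vector $x$ alone, by solving a linear system of size $\dim K$. Put $\omega(x,x')=\frac12(\A(x)x\cdot x'-\A(x')x'\cdot x)$, and for $f\in\Hn$ define
\[
\mathcal Q(f)=\frac2\eps\iint k(x,x')\big|f(x)-e^{-in\omega(x,x')}f(x')\big|^2d\nu_N\,d\nu_N+n^2\int V|f|^2D\,d\nu_N.
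\]
Relative to $\|\cdot\|_D$, this is a Hermitian eigenvalue problem of the same size as $S_{N,n\xi}$, and it uses no knowledge of $\M$ beyond the data.

\begin{theorem}\label{thm:corrected}
Suppose that the action is free and that \textup{(H)} holds, and fix $j$ with $e_j<e_{j+1}$.
Throughout the range \eqref{eq:regime}, the principal angles between $\mathcal V_j$ and the span of the first $j$ eigenfunctions of $\mathcal Q$ tend to zero almost surely.
On the other hand, if $n/N^{2/q}\to\infty$, then the first $j$ normalized eigenfunctions of $\Delta_\M$ in $\Hn(\M)$ tend to zero in $L^2(\nu_N)$ in probability.
\end{theorem}
\begin{proof}
The map $\A$ is the value at $s=0$ of an adapted field, with $\omega_0=\omega$ and $P_0=V-h_0$.
The form $n^{-1}\mathcal Q-nh_0\|\cdot\|_D^2$ equals the right side of \eqref{eq:tilt} with $k_s,g,\omega_s,\Pi$ replaced by $k,f,\omega_0,nP_0$.
So the proof of Lemma \ref{lem:forms} applies in the $0$-chart, with this field in both parts. The limit is $\fq+\dv Y(x_0)\|\cdot\|^2$, which has the same eigenspaces as $\fq$.
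By Step 1 of the proof of Theorem \ref{thm:main} and by Lemma \ref{lem:restrict}, both families of eigenfunctions $0$-converge on the data, along subsequences, to orthonormal bases of one and the same space. Hence the angles tend to zero.

For the second claim, fix $R$. The probability that some data orbit comes within $R/\sqrt n$ of $\TT x_0$ is $O(NR^qn^{-q/2})$, which tends to zero.
Outside this neighborhood, the expected squared norm of an eigenfunction in $L^2(\nu_N)$ equals its squared norm in $L^2(\M)$. The latter is $O(R^{-2})$ by \eqref{eq:cont}, \eqref{eq:adapted} and \eqref{eq:indep}, which only require $n\to\infty$. Now let $R\to\infty$.
\end{proof}

With a suitable bandwidth, the corrected operator is therefore consistent whenever $\log N\ll n\ll(N/\log N)^{2/q}$. For $n\gg N^{2/q}$, the data miss the eigenfunctions altogether.

\section{Concluding remarks}
We have determined how far the Fourier blocks of the $K$-invariant graph Laplacian reflect the geometry of the data manifold.
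By Theorem \ref{thm:main}, their leading eigenfunctions remain correct until frequency $\eps^{-4/5}$, well after the eigenvalues have failed. By Theorem \ref{thm:generic}, this exponent is sharp for every compact connected group of positive dimension. Theorem \ref{thm:corrected} closes the remaining gap to the sampling limit, up to logarithms.

Several questions remain open.
First, we treated a fixed number of eigenfunctions in each block, along a ray of regular weights. It would be useful to know the threshold when $j$ grows with $n$.
Second, (H) excludes circle actions whose orbits all have the same length. There the potential well disappears, and we expect Landau levels to replace the oscillator.
Third, we assumed noiseless data and exact integration over $K$. The relevant eigenvalues of $D^{-1}W$ have size $e^{-h_s\eps n^2/4}$, so a direct computation involves severe cancellation. The form $\mathcal Q$ contains no such factor, and its stability under noise deserves study.

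\begin{thebibliography}{99}
\bibitem{BBM} J.~Bourgain, H.~Brezis, and P.~Mironescu. Another look at Sobolev spaces. In \emph{Optimal Control and Partial Differential Equations}. IOS Press, 2001.
\bibitem{BIK} D.~Burago, S.~Ivanov, and Y.~Kurylev. A graph discretization of the Laplace-Beltrami operator. \emph{J. Spectr. Theory}, 4, 2014.
\bibitem{CW} X.~Cheng and N.~Wu. Eigen-convergence of Gaussian kernelized graph Laplacian by manifold heat interpolation. \emph{Appl. Comput. Harmon. Anal.}, 61, 2022.
\bibitem{CL} R.~R. Coifman and S.~Lafon. Diffusion maps. \emph{Appl. Comput. Harmon. Anal.}, 21, 2006.
\bibitem{Divol} V.~Divol. Spectral stability of empirical metric-measure Laplacians. arXiv:2608.23150, 2026.
\bibitem{Folland} G.~B. Folland. \emph{Harmonic Analysis in Phase Space}. Princeton University Press, 1989.
\bibitem{FW} C.~Franks and M.~Walter. Minimal length in an orbit closure as a semiclassical limit. arXiv:2004.14872, 2020.
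\bibitem{GGHS} N.~Garc\'ia~Trillos, M.~Gerlach, M.~Hein, and D.~Slep\v{c}ev. Error estimates for spectral convergence of the graph Laplacian on random geometric graphs toward the Laplace-Beltrami operator. \emph{Found. Comput. Math.}, 20, 2020.
\bibitem{HK} P.~Hoyos and J.~Kileel. Diffusion maps for group-invariant manifolds. arXiv:2303.16169, 2023.
\bibitem{Kumar} A.~Kumar. On a quantum-classical correspondence: from graphs to manifolds. arXiv:2112.10748, 2021.
\bibitem{LS} B.~Landa and Y.~Shkolnisky. The steerable graph Laplacian and its application to filtering image datasets. \emph{SIAM J. Imaging Sci.}, 11, 2018.
\bibitem{MS} J.~D. Moore and R.~Schlafly. On equivariant isometric embeddings. \emph{Math. Z.}, 173, 1980.
\bibitem{RHCKS} E.~Rosen, P.~Hoyos, X.~Cheng, J.~Kileel, and Y.~Shkolnisky. The $G$-invariant graph Laplacian. arXiv:2303.17001, 2023.
\bibitem{Simon} B.~Simon. Semiclassical analysis of low lying eigenvalues. I. \emph{Ann. Inst. H. Poincar\'e Sect. A}, 38, 1983.
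\bibitem{Smale} S.~Smale. Topology and mechanics. I. \emph{Invent. Math.}, 10, 1970.
\bibitem{Vigder} Y.~Vigder, P.~Hoyos, D.~Thong, J.~And\'en, J.~Kileel, and A.~Moscovich. Group invariant spectral embedding. arXiv:2607.08987, 2026.
\bibitem{Wahl} M.~Wahl. A kernel-based analysis of Laplacian eigenmaps. arXiv:2402.16481, 2024.
\bibitem{Williamson} J.~Williamson. On the algebraic problem concerning the normal forms of linear dynamical systems. \emph{Amer. J. Math.}, 58, 1936.
\end{thebibliography}
\end{document}
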